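# A trichotomy for the clique relaxation of the embedded network problem on signed cliques

Claude

*Autonomous unpublished manuscript*

*Keywords:* Network matrix, Signed graph, Clique inequalities, Integrality gap, Switching

**Abstract.** We study how well the partitionable clique inequalities approximate the network matrix polytope of a signed clique, that is, a complete signed graph without parallel edges. They describe the polytope, together with the trivial inequalities, if and only if no switching of the pentagon is present. More generally, we classify the integrality gap when one sign pattern is forbidden up to switching. The relaxation is always exact if the pattern occurs in the pentagon. The gap is bounded by a constant if the pattern occurs in one of five forests on at most eight vertices. For every other pattern, the worst gap on at most $n$ vertices is at least $n^{1/50}$ for large $n$, even for the signed theta body.

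## 1. Introduction

The problem of detecting a maximum embedded reflected network in a $\{-1,0,+1\}$-matrix is equivalent to finding a largest balanced induced subgraph of a signed graph [15]. The associated polytope was studied by Barahona and Mahjoub [2] and by Figueiredo, Labbé and de Souza [11]. The latter authors observed that a clique gives different inequalities according to the signs of its edges. They obtained the negative and partitionable clique inequalities, with right-hand side 2, and two further families in which the edges of one sign form an odd cycle. Their branch-and-cut algorithm uses the former and omits the latter.

This raises the question addressed here. *Which sign patterns must a clique contain before the partitionable clique inequalities become inexact on it, and which must it contain before they become arbitrarily weak?*

For the stable set polytope the two parts of the question have the same answer. If $F$ is an induced subgraph of the path $P_4$, every $F$-free graph is perfect. Otherwise $F$ or its complement contains a cycle, and the graphs of Erdős [10], or their complements, give an unbounded gap.

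We show that signed cliques have a third, intermediate regime, and we determine it completely for one forbidden pattern. Exactness is governed by the pentagon, which is the five-vertex member of both odd-cycle families of [11]. Boundedness of the gap is governed by five small forests.

The closest earlier work is that of Coutinho [9]. He introduced a theta body lying between the polytope and its clique relaxation, and called a signed graph *balanced-perfect* when the polytope equals the clique relaxation. He gave a sufficient condition for this property and left its characterization open. Theorem 4.1 characterizes it for signed cliques. The pentagon-free signed cliques are known objects: Cameron [3] described them by trees, and Hertz [17] proved that they correspond to the switching classes consisting of perfect graphs. Other notions of perfection for these structures are discussed in [4]. Aubian et al. [1] studied forbidden signed subgraphs that force a bounded balanced chromatic number, which is a bound independent of the clique size. To our knowledge, the integrality gap under a forbidden sign pattern has not been considered.

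We now fix the notation. For a graph $H=(V,E)$, we write $\overline H$ for the complement, $H[X]$ for an induced subgraph, $N[v]$ for a closed neighborhood and $\alpha(H)$ for the stability number. Disjoint union and complete join are denoted by $+$ and $\vee$. A graph is *$F$-free* if it has no induced subgraph isomorphic to $F$. A *module* is a vertex set $M$ such that each vertex outside $M$ is adjacent to all or none of $M$. A graph with at least four vertices is *prime* if its only nonempty modules are the singletons and $V$. To *double* a vertex is to add a second vertex, adjacent to it or not, with the same other neighbors. Finally, $y(X)=\sum_{v\in X}y_v$, and $y^X$ is the incidence vector of $X$.

Section 2 collects the facts on switching that we need. Section 3 introduces the relaxation and states the classification, which is proved in Section 4. Section 5 contains some open questions.

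## 2. Signed cliques and switching

A *signed clique* is a signed graph in which every two vertices are joined by exactly one edge. We represent it by the graph $H$ of its negative edges. Reflecting a set $S$ of rows corresponds to *switching* $H$ on $S$, that is, exchanging edges and non-edges between $S$ and $V\setminus S$. We write $H\sim H'$ if some switching of $H$ is isomorphic to $H'$. Switching commutes with complementation, and $A+B\sim A\vee B$ for all graphs $A$ and $B$.

We say that $F$ *occurs* in $H$ if $H[X]\sim F$ for some $X\subseteq V$. Otherwise $H$ *avoids* $F$. For each vertex $v$, exactly one graph obtained from $H$ by switching has $v$ isolated. Deleting $v$ from that graph gives a graph $H_v$.

A set $B$ is balanced if and only if $H[B]$ is complete bipartite or edgeless. A set $K$ is a *partitionable clique* if $H[K]$ is a disjoint union of at most two complete graphs. Thus the negative cliques of [11] are included, and so are all sets of size at most two. Both notions are invariant under switching and pass to subsets. The partitionable cliques of $H$ are the balanced sets of $\overline H$.

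The *chair* is obtained from $P_4$ by doubling an end vertex with a nonadjacent copy. The *kite* and the *banner* are obtained by doubling an inner vertex with an adjacent and a nonadjacent copy, respectively. The kite is the complement of the chair. Let $E_6$ be the path $P_5$ with a pendant vertex attached to its middle vertex. The five forests are the following.

| Forest | Description |
|---|---|
| $F_1$ | $2P_4$ |
| $F_2$ | $3K_2$ |
| $F_3$ | two adjacent vertices, each carrying two pendant vertices |
| $F_4$ | chair $+\,K_2$ |
| $F_5$ | a path $v_1\cdots v_6$ with a pendant vertex $v_1'$ attached to $v_2$ |

**Lemma 2.1.**

(a) *The switchings of $C_5$ are $C_5$, the bull, $P_4+K_1$ and $P_4\vee K_1$. Each has an induced $P_4$.*

(b) *$\overline{F_1}\sim F_1$ and $\overline{F_2}\sim C_4+2K_1\sim F_3$.*

(c) *$\overline{F_4}\sim \text{kite}+2K_1\sim F_5\sim\text{banner}+K_2$.*

(d) *$E_6\sim P_5+K_1$.*

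**Proof.** (a) Switch $C_5$ on no vertex, one vertex, two nonadjacent vertices or two adjacent vertices.

(b) We have $\overline{F_1}=P_4\vee P_4$ and $\overline{F_2}=C_4\vee 2K_1$. Switching $C_4+2K_1$ on one vertex of the cycle gives $F_3$.

(c) We have $\overline{F_4}=\text{kite}\vee 2K_1$. Switching $F_5$ on $\{v_2\}$ isolates $v_1,v_1'$ and leaves the path $v_3v_4v_5v_6$, with $v_2$ an adjacent copy of $v_5$. Switching $F_5$ on $\{v_2,v_4,v_6\}$ gives the isolated edge $v_2v_5$ and the path $v_3v_6v_1v_4$, with $v_1'$ a nonadjacent copy of $v_1$.

(d) Switch $E_6$ on its vertex of degree three. □

We use the partition theorem of Chudnovsky, Scott and Seymour [5, Theorem 2.1], applied to the pair $A+B$, $A\vee B$. It says that, if $A$ and $B$ are nonnull and have at most $m$ vertices each, the vertex set of a graph with neither of these induced subgraphs splits into at most $2(m+1)^m$ parts. Each part is a single vertex, is $A$-free or is $B$-free. The following special case suffices.

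**Theorem 2.2** ([5]). *Let $A$ have $m\ge2$ vertices and let $B$ be a nonnull induced subgraph of $A$. If $H$ avoids $A+B$, then $V$ can be partitioned into at most $2(m+1)^m$ sets inducing $A$-free graphs.*

## 3. The clique relaxation

Let $\mathcal P(H)$ be the network matrix polytope of the signed clique represented by $H$, that is, the convex hull of the incidence vectors of its balanced sets. The inequalities of [11, Theorems 4.8 and 4.10] give the relaxation

$$\mathcal Q(H)=\{y\in[0,1]^V \mid y(K)\le 2\ \text{ for every partitionable clique }K\}.$$

Its *integrality gap* is

$$\rho(H)=\min\{t\mid \mathcal Q(H)\subseteq t\,\mathcal P(H)\}.$$

Both polytopes are down-monotone. Hence $\rho(H)$ is the largest ratio between their optimal values over all nonzero, nonnegative objective functions. The polytopes and their gap are invariant under switching.

Let $\mathrm{STAB}(H)$ be the stable set polytope and $\mathrm{QSTAB}(H)$ its clique relaxation. The *imperfection ratio* of Gerke and McDiarmid [14] is

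$$\operatorname{imp}(H)=\min\{t\mid \mathrm{QSTAB}(H)\subseteq t\,\mathrm{STAB}(H)\}.$$

We use four standard facts.

- **(I1)** If $H$ is $P_4$-free, then $\operatorname{imp}(H)=1$. If it also has at least two vertices, then $H$ or $\overline H$ is disconnected [7,20].
- **(I2)** $\operatorname{imp}(\overline H)=\operatorname{imp}(H)$ [14].
- **(I3)** If $V_1,\dots,V_k$ partition $V$, then $\operatorname{imp}(H)\le\sum_i\operatorname{imp}(H[V_i])$. This follows by writing a vector as the sum of its restrictions.
- **(I4)** If $H$ is the union of two induced subgraphs meeting in a clique, possibly empty, then $\operatorname{imp}(H)$ is the larger of their imperfection ratios. This follows from Chvátal's theorem that $\mathrm{STAB}(H)$ is described by the union of the two linear descriptions [7].

**Lemma 3.1.** *For every graph $H$, we have $\rho(H)\le 2\operatorname{imp}(H)$.*

**Proof.** Cliques of $H$ are partitionable and stable sets are balanced. Hence $\mathcal Q(H)\subseteq2\,\mathrm{QSTAB}(H)$ and $\mathrm{STAB}(H)\subseteq\mathcal P(H)$. □

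The next result is a signed counterpart of (I2).

**Theorem 3.2** (Sign reversal). *For every graph $H$, we have $\rho(\overline H)=\rho(H)$.*

**Proof.** We may assume $|V|\ge2$. It suffices to prove the symmetric formula

$$2\rho(H)=\max\{w^Ty\mid y\in\mathcal Q(H),\ w\in\mathcal Q(\overline H)\}.\tag{1}$$

The right-hand side is at least 2, as the incidence vector of any pair shows.

By definition, $2\rho(H)$ is the maximum of $w^Ty$ over $y\in\mathcal Q(H)$ and all $w\ge0$ with $w(B)\le2$ for every balanced set $B$. Those $w$ whose coordinates are at most 1 form $\mathcal Q(\overline H)$.

Suppose instead that $w_v=2-t$ with $0\le t<1$, and switch so that $v$ is isolated. Every stable set of $H_v$ then has weight at most $t$. If $t=0$, then $w=2y^{\{v\}}$ and $w^Ty\le2$. Otherwise, put $w'_v=1$ and $w'_u=w_u/t$ for $u\ne v$. A balanced set is either $v$ together with a stable set of $H_v$, or a union of two stable sets of $H_v$. Hence $w'\in\mathcal Q(\overline H)$. Since $w=tw'+(1-t)\,2y^{\{v\}}$, the value $w^Ty$ is at most the right-hand side of (1). □

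We can now state the classification.

**Theorem 3.3** (Trichotomy). *Let $F$ be a nonnull graph, and let $\rho_F(n)$ be the largest gap of a signed clique on at most $n$ vertices that avoids $F$.*

(a) *If $F$ occurs in $C_5$, then $\mathcal Q(H)=\mathcal P(H)$ for every $H$ avoiding $F$.*

(b) *If $F$ occurs in one of $F_1,\dots,F_5$ but not in $C_5$, then $10/9\le\rho_F(n)<10^{15}$ for all $n\ge5$.*

(c) *In every other case, $\rho_F(n)\ge n^{1/50}$ for all sufficiently large $n$.*

Part (a) follows from Theorem 4.1. The lower bound in (b) comes from $C_5$ itself, and the upper bound is Theorem 4.4. Part (c) is Theorem 4.9.

## 4. On the integrality gap

### 4.1. Exact descriptions

The proof of the next theorem amounts to locating a center of the tree of [3], although the tree itself is not needed.

**Theorem 4.1** (Pentagon). *We have $\mathcal Q(H)=\mathcal P(H)$ if and only if $H$ avoids $C_5$. Otherwise $\rho(H)\ge10/9$.*

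**Proof.** Suppose that, after switching, $H[C]=C_5$. Any four vertices of $C$ induce $P_4$, which is neither balanced nor partitionable. Thus $y(C)\le3$ is valid for $\mathcal P(H)$, whereas $\frac23y^C\in\mathcal Q(H)$. This gives $\rho(H)\ge10/9$.

Now suppose that $H$ avoids $C_5$, and let $y\in\mathcal Q(H)$. Consider the pairs $(H',X)$ such that

- $H'$ is a switching of $H$ and $X$ is a nonempty proper subset of $V$;
- $H'$ has no edge between $X$ and $V\setminus X$.

By Lemma 2.1(a), $H'[X]$ is $P_4$-free for every such pair. Call the pair *heavy* if $H'[X]$ has a clique of $y$-weight greater than 1.

If there is no heavy pair, choose a vertex $v$. The graph $H_v+K_1$ is $P_4$-free and all its cliques have weight at most 1. By (I1), $y\in\mathrm{STAB}(H_v+K_1)\subseteq\mathcal P(H)$.

Otherwise, choose a heavy pair with $|X|$ minimum. Then $|X|\ge2$ because $y\le\mathbf 1$, and $H'[X]$ is connected by minimality. By (I1), we can write $H'[X]=H'[X_1]\vee H'[X_2]$ with $X_1,X_2$ nonempty. Put $X_0=V\setminus X$, and let $z_i$ be the largest weight of a clique of $H'[X_i]$.

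Let $H''$ be obtained by switching $H'$ on $X_0$. It is the complete join of the three graphs $H'[X_i]$. Therefore

$$z_0+z_1+z_2\le2.$$

Since $z_1+z_2>1$, we have $z_0<1$. Switching $H''$ on $X_i$ removes all edges leaving $X_i$. Hence each $H'[X_i]$ is $P_4$-free, and minimality gives $z_1,z_2\le1$.

The polytope $\{z\in[0,1]^3\mid z_0+z_1+z_2\le2\}$ is integral. We can therefore choose a random set of at most two indices that contains $i$ with probability $z_i$. For each chosen $i$, use (I1) to choose a random stable set of $H'[X_i]$ containing each $u\in X_i$ with probability $y_u/z_i$. The union of these stable sets is balanced in $H''$, and its expected incidence vector is $y$. Thus $y\in\mathcal P(H)$. □

The theorem also applies locally in an arbitrary signed graph. Every valid inequality supported on a pentagon-free signed clique is implied by the trivial and partitionable clique inequalities.

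### 4.2. Bounded gaps

We begin with a weighted relative of the induced tree theorem of Fox, Nenadov and Pham [12]. Nguyen and Oum [19] deduced from that theorem that graphs with no induced $C_4$ and no induced copy of a fixed tree are linearly $\chi$-bounded. The version below has a short direct proof. Its stable set count follows an idea of [16].

**Lemma 4.2.** *Let $T$ be a tree on $t\ge2$ vertices and let $H$ be $T$-free. Suppose that the common neighbors of any two distinct nonadjacent vertices can be covered by two cliques. Then $\operatorname{imp}(H)\le8t^6$.*

**Proof.** Put $D=8t^6$ and let $y\in\mathrm{QSTAB}(H)$. We may delete the vertices of weight zero. We claim that some vertex satisfies $d(v):=y(N[v])\le D$.

The claim implies the lemma. Indeed, the hypotheses are hereditary. By induction we can assign to each vertex $v$ a subset of $[0,D)$ of measure $y_v$, so that adjacent vertices receive disjoint sets. A uniformly random point of $[0,D)$ then defines a stable set with expected incidence vector $y/D$.

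Suppose that $d(v)>D$ for all $v$. Construct a random map $\phi:V(T)\to V$ as follows. Map a root of $T$ to $v$ with probability proportional to $y_vd(v)$. If a parent is mapped to $v$, map each child independently according to

$$\mu_v(u)=y_u/d(v),\qquad u\in N[v].$$

The probability of a feasible map is proportional to $\prod_x y_{\phi(x)}\,d(\phi(x))^{1-\deg_T(x)}$, so the distribution does not depend on the root. Under every $\mu_v$, a clique has mass at most $1/D$. The common neighborhood of two distinct nonadjacent vertices has mass at most $2/D$.

Call a pair of distinct vertices $x,x'$ of $T$ *bad* if either

- they are adjacent in $T$ and $\phi(x)=\phi(x')$, or
- they are nonadjacent in $T$ and $\phi(x')\in N[\phi(x)]$.

A map without bad pairs gives an induced copy of $T$. Fix a path $x_0\cdots x_k$ of $T$. We bound the probability that $x_0,x_k$ is bad while no pair at smaller distance is bad.

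If $k=1$, this probability is at most $1/D$.

If $k\ge3$, root $T$ at $x_0$. On this event $\phi(x_0)$ and $\phi(x_{k-1})$ are distinct and nonadjacent, and $\phi(x_k)$ is one of their common neighbors. The probability is at most $2/D$.

If $k=2$, root $T$ at $x_1$ and condition on $\phi(x_1)=v$. Then $\phi(x_0)$ and $\phi(x_2)$ are independent with law $\mu=\mu_v$. Let

$$S=\{u\mid\mu(N[u])\ge t^{-2}\},$$

and let $I$ be a maximum stable set of $H[S]$. We have $|I|<2t^2$. Otherwise the closed neighborhoods of $2t^2$ vertices of $I$ would have a union of mass at least $2-\binom{2t^2}{2}\frac2D>1$.

Every $u\in S$ has $N[u]\cap I\neq\emptyset$. For $i\in I$, the vertices $u\in S$ with $N[u]\cap I=\{i\}$ form a clique, because $I$ is maximum. All other vertices of $S$ are common neighbors of two vertices of $I$. Hence

$$\mu(S)\le\frac{|I|}{D}+\binom{|I|}{2}\frac2D=\frac{|I|^2}{D}<\frac1{2t^2}.$$

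The pair is therefore bad with probability at most $t^{-2}+\mu(S)<3/(2t^2)$.

Summing over all pairs, a bad pair exists with probability less than $3/4$. So $H$ has an induced copy of $T$, a contradiction. □

**Lemma 4.3.** *Let $T$ be a tree on $t\ge2$ vertices. If $H$ is $T$-free, kite-free and banner-free, then $\operatorname{imp}(H)\le8t^6$.*

**Proof.** Take a counterexample with as few vertices as possible. By (I2) and (I4), both $H$ and $\overline H$ are connected and $H$ has no clique cutset. By Gallai's theorem [13], the maximal proper modules partition $V$, and one representative from each induces a prime graph $H^*$.

We first show that $H$ itself is prime. Suppose that one of these modules, $M$, has at least two vertices, and let $m$ represent it. Then $m$ is not an inner vertex of an induced $P_4$ of $H^*$, since doubling it would give a kite or a banner.

Let $A$ be a component of the complement of $H^*[N(m)]$. Suppose that a vertex $b$ of $H^*$ outside $A$ has both a neighbor and a non-neighbor in $A$. Then $b\notin N[m]$, and we can choose a neighbor $a\in A$ and a non-neighbor $a'\in A$ that are nonadjacent. The path $b\,a\,m\,a'$ is induced, a contradiction. So $A$ is a module of $H^*$ and hence a singleton. It follows that the neighborhood of $m$ in $H^*$ is a clique.

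Two adjacent vertices whose neighborhoods are cliques form a module. Thus every neighbor of $m$ in $H^*$ represents a singleton module, and the neighbors of $M$ in $H$ form a clique. Since $H^*$ is prime, some vertex of it other than $m$ is nonadjacent to $m$. This clique is therefore a cutset, a contradiction. Hence $H$ is prime.

We now verify the hypothesis of Lemma 4.2, working in the prime graph $J=\overline H$. This graph has the following property:

$$\text{no induced subgraph of $J$ is obtained from $P_4$ by doubling an end vertex.}\tag{2}$$

Let $ab$ be an edge of $J$, and let $M$ be a component of $J-(N_J[a]\cup N_J[b])$ with $|M|\ge2$. Since $M$ is not a module, some $z\notin M$ is adjacent to $m$ and not to $m'$, for an edge $mm'$ of $J[M]$. The vertex $z$ is different from $a,b$ and is adjacent to at least one of them. It is not adjacent to both, since otherwise the path $m'mza$, with $a$ doubled by $b$, violates (2). So we may assume that $baz$ is an induced path.

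Let $M_i$ be the set of vertices at distance $i$ from $z$ in $J[M\cup\{z\}]$. Suppose that $i\ge0$ and that $M_1,\dots,M_i$ are singletons $m_1,\dots,m_i$. Then $b\,a\,z\,m_1\cdots m_i$ is an induced path, and each vertex of $M_{i+1}$ is adjacent only to its last vertex. By (2), $|M_{i+1}|\le1$. By induction, $J[M]$ is a path.

Thus $J-(N_J[a]\cup N_J[b])$ is bipartite. Equivalently, the common neighbors of $a$ and $b$ in $H$ are covered by two cliques. Lemma 4.2 now contradicts the choice of $H$. □

**Theorem 4.4** (Five forests). *Let $H$ represent a signed clique.*

(a) *If $H$ avoids $F_1$, then $\rho(H)\le2500$.*

(b) *If $H$ avoids $F_2$ or avoids $F_3$, then $\rho(H)<10^9$.*

(c) *If $H$ avoids $F_4$ or avoids $F_5$, then $\rho(H)<10^{15}$.*

**Proof.** By Lemma 2.1 and Theorem 3.2, it suffices to treat $F_1$, $F_3$ and $F_5$. In each case we partition $V$ and apply (I3) and Lemma 3.1.

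(a) Theorem 2.2 with $A=B=P_4$ gives at most $2\cdot5^4=1250$ parts, each $P_4$-free. Apply (I1).

(b) If $H$ avoids $F_3$, it avoids $C_4+2K_1$. Theorem 2.2 gives at most 1250 parts, each $C_4$-free and $F_3$-free. In such a part, the common neighbors of two nonadjacent vertices form a clique. By Lemma 4.2,

$$\rho(H)\le2\cdot1250\cdot8\cdot6^6<10^9.$$

(c) If $H$ avoids $F_5$, it avoids both $\text{kite}+2K_1$ and $\text{banner}+K_2$. Two applications of Theorem 2.2 give at most $(2\cdot6^5)^2$ parts, each kite-free, banner-free and $F_5$-free. By Lemma 4.3,

$$\rho(H)\le2\cdot(2\cdot6^5)^2\cdot8\cdot7^6<10^{15}.\qquad\square$$

These constants have not been optimized. For the two smallest patterns in Theorem 3.3(b), namely $2K_2$ and $4K_1$, the exact value is small.

**Theorem 4.5** (Four-vertex patterns). *If $H$ has no partitionable clique of size four, or no balanced set of size four, then $\rho(H)\le4/3$. Both bounds are attained.*

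**Proof.** By Theorem 3.2, it suffices to consider the first case. Every $H_v$ is then triangle-free and $2K_2$-free. By [6], such a graph is either bipartite or, apart from isolated vertices, obtained from $C_5$ by repeatedly adding nonadjacent copies of vertices. In particular, $\operatorname{imp}(H_v)\le\operatorname{imp}(C_5)=5/4$.

We claim that $\frac12\mathbf 1\in\mathcal P(H)$. If $H_v$ is bipartite, then $V$ is the union of two balanced sets. Otherwise, $H_v+K_1$ arises from $C_5+K_1$ by adding nonadjacent copies. The graph $C_5+K_1$ has ten balanced triples, and each vertex lies in five of them. They remain balanced when the copies are included. This proves the claim.

Let $y$ be a vertex of $\mathcal Q(H)$. If $y_v=1$ for some $v$, then the restriction of $y$ to $V\setminus\{v\}$ lies in $\mathrm{QSTAB}(H_v)$. A stable set of $H_v$ together with $v$ is balanced, so $\frac45y\in\mathcal P(H)$.

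Otherwise all coordinates are less than 1. Every tight clique inequality then involves exactly three vertices of the support $S$ of $y$. The vector $\frac23y^S$ satisfies all the constraints tight at $y$ with equality, so $y=\frac23y^S$. By the claim, $\frac34y\in\mathcal P(H)$.

Finally, $C_5+K_1$ has neither a partitionable clique nor a balanced set of size four. The point $\frac23\mathbf 1$ has value 4, while the integer optimum is 3. □

The cliques of [11] may contain parallel edges. Theorem 4.4 extends to this setting, and also allows missing edges. For an arbitrary signed graph $G$, define $\mathcal P(G)$, $\mathcal Q(G)$ and $\rho(G)$ using its balanced sets and its partitionable cliques. Call a pair of vertices *free* unless it is joined by exactly one edge. A *completion* of $G$ is a signed clique agreeing with $G$ on all other pairs.

**Corollary 4.6.** *If, for some $i$, every completion of $G$ avoids $F_i$, then $\rho(G)<49\cdot10^{15}$.*

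**Proof.** Fix a completion $H$ and a balanced set $B$ of $H$. Switch so that $B$ is stable. The graph of free pairs on $B$ has no subgraph isomorphic to $F_i$, since changing the signs of its edges would give a completion in which $F_i$ occurs.

A graph of minimum degree at least 7 contains every forest on at most eight vertices. Hence the graph of free pairs on $B$ is 7-colorable. So $B$ splits into seven balanced sets of $G$, and $\mathcal P(H)\subseteq7\mathcal P(G)$.

By Lemma 2.1, $\overline{F_i}$ is also equivalent to a forest on at most eight vertices. The same argument with the signs reversed splits each partitionable clique of $H$ into seven partitionable cliques of $G$. Thus $\mathcal Q(G)\subseteq7\mathcal Q(H)$, and Theorem 4.4 applies. □

### 4.3. Unbounded gaps

We use three constructions: graphs of large girth, their complements, and iterated pentagons. Let $L_1=C_5$, and obtain $L_{k+1}$ by substituting a copy of $L_k$ for each vertex of $C_5$. Then $L_k$ is self-complementary, has $5^k$ vertices and satisfies $\alpha(L_k)=2^k$.

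**Lemma 4.7.** *Every $L_k$ avoids $P_5+K_1$.*

**Proof.** We first show that a graph $J\sim P_5+K_1$ has no module $A$ with $2\le|A|\le4$. Otherwise, switch on the outside neighbors of $A$, so that no edge joins $A$ to its complement $B$. Both sets have between two and four vertices. By symmetry, assume that the vertex $v$ corresponding to $K_1$ lies in $B$. Switching on $N(v)\subseteq B$ isolates $v$ and leaves $A$ a module of $J_v=P_5$. This is impossible because $P_5$ is prime.

Every prime induced subgraph of $L_k$ is isomorphic to an induced subgraph of $C_5$. Indeed, for the least possible $k\ge2$, it would meet each of the five substituted copies in at most one vertex.

Suppose that $J\sim P_5+K_1$ is an induced subgraph of $L_k$. Having six vertices, $J$ is not prime, so it has a module $A$ of size five. A module of $J[A]$ is a module of $J$. Hence $J[A]$ is prime and equals $C_5$, which gives $P_5+K_1\sim C_5+K_1$. But the first graph has a balanced set of size four and the second does not. □

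**Lemma 4.8.** *Suppose that each of $F$ and $\overline F$ is equivalent to a forest and avoids $P_5+K_1$. Then $F$ occurs in one of $F_1,\dots,F_5$.*

**Proof.** Call a forest *admissible* if it has stability number at most 4, has maximum degree at most 3, and is $(P_5+K_1)$-free and $E_6$-free.

A partitionable clique of a forest has at most four vertices. Hence neither $F$ nor $\overline F$ has a balanced set of size five. Stable sets and stars are balanced. Together with Lemma 2.1(d), this shows that the forests equivalent to $F$ and $\overline F$ are admissible.

Put $X_1=3K_2+K_1$ and $X_2=P_3+2K_2$. We claim that

$$\text{an admissible forest $Y$ is an induced subgraph of some $F_i$, or has an induced $X_1$ or $X_2$.}\tag{3}$$

*Case 1: $Y$ has an induced path $u_1\cdots u_5$.* Every other vertex has a neighbor on the path. As $Y$ is a forest, each of them is a leaf attached to the path. Let $a_j$ be the number of such leaves at $u_j$.

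We have $a_3=0$ because $Y$ is $E_6$-free. We cannot have both $a_1,a_5>0$, because $P_7$ contains $P_5+K_1$. So assume $a_5=0$. The degree bound gives $a_1\le2$ and $a_2,a_4\le1$.

If $a_2=a_4=1$, or if $a_1=2$ and $a_4=1$, there is a stable set of size five. If $a_1\ge1$ and $a_2=1$, there is an induced $E_6$. The remaining possibilities for $(a_1,a_2,a_4)$ are $(\le2,0,0)$, $(\le1,0,1)$ and $(0,1,0)$. Each gives an induced subgraph of $F_5$.

*Case 2: $Y$ is $P_5$-free.* Each component is an induced subgraph of $F_3$. A component with stability number 1, 2, 3 or 4 is an induced subgraph of $K_2$, $P_4$, the chair or $F_3$, respectively. Since $\alpha(Y)\le4$, the forest $Y$ is an induced subgraph of

$$F_3,\quad F_4,\quad F_1,\quad P_4+2K_2\quad\text{or}\quad4K_2.$$

The last two graphs contain $X_1$. Their seven-vertex induced subgraphs are $X_1$, $X_2$ and $P_4+K_2+K_1$, and the last of these lies in $F_1$. The six-vertex induced subgraphs of $X_1$ and $X_2$ are $F_2$, $2K_2+2K_1$ and $P_3+K_2+K_1$, and the last two lie in $F_1$. This proves (3).

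The hypotheses of the lemma pass to graphs occurring in $F$. It therefore remains to show that neither $X_1$ nor $X_2$ satisfies them.

Suppose that $X_j$ does. Then $\overline{X_j}\sim Y$ for an admissible forest $Y$ on seven vertices. Since $X_j$ is $P_4$-free, it avoids $C_5$ by Lemma 2.1(a), and hence so does $Y$. Every seven-vertex induced subgraph of $F_1$, $F_4$ or $F_5$ contains $P_4+K_1$. By (3), $Y$ is therefore $X_1$ or $X_2$.

The number of triples spanning an odd number of edges is invariant under switching. It equals 15 for $X_1$ and 18 for $X_2$. For their complements it equals $35-15=20$ and $35-18=17$. This is a contradiction. □

The lower bound also holds for Coutinho's semidefinite relaxation, which we denote by $\mathrm{BTH}(H)$. It is the projection of the theta body of a conflict graph with two vertices for each $v\in V$, and it satisfies $\mathcal P(H)\subseteq\mathrm{BTH}(H)\subseteq\mathcal Q(H)$ [9, Section 7]. The conflict graph contains $H$ as an induced subgraph. Hence the maximum of $y(V)$ over $\mathrm{BTH}(H)$ is at least the Lovász number $\vartheta(H)$.

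**Theorem 4.9** (Polynomial gap). *Suppose that $F$ occurs in none of $F_1,\dots,F_5$. For every sufficiently large $n$, some graph $H$ on at most $n$ vertices avoids $F$ and satisfies*

$$\max_{y\in\mathrm{BTH}(H)}y(V)\ \ge\ n^{1/50}\max_{y\in\mathcal P(H)}y(V).$$

**Proof.** A balanced set has at most $2\alpha(H)$ vertices. It therefore suffices to find $H$ avoiding $F$ with $\vartheta(H)/\alpha(H)\ge2n^{1/50}$. We use the inequality $\vartheta(H)\vartheta(\overline H)\ge|V|$ and the monotonicity of $\vartheta$ under induced subgraphs [18].

If $F$ has more than nine vertices, replace it by a nine-vertex induced subgraph, which still occurs in no $F_i$. By Lemma 4.8, one of the following cases holds.

*Case 1: $P_5+K_1$ occurs in $F$ or in $\overline F$.* By Lemma 4.7 and self-complementarity, $L_k$ avoids $F$. Choose $k$ with $5^k\le n<5^{k+1}$. Then

$$\vartheta(L_k)/\alpha(L_k)\ge(\sqrt5/2)^k=\Omega(n^{0.06}).$$

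*Case 2: $F$ or $\overline F$ is not equivalent to a forest.* We follow the deletion method of [10]. Let $\Gamma$ be the random graph on $n$ vertices with edge probability $p=n^{-19/20}$. With high probability, $\Gamma$ has $o(n)$ cycles of length at most nine, and $\alpha(\Gamma)=O(n^{19/20}\log n)$. By the estimates of Coja-Oghlan [8], with high probability also

$$\vartheta(\Gamma)=O(\sqrt{n/p})=O(n^{39/40}),\qquad \vartheta(\overline\Gamma)=O(\sqrt{np})=O(n^{1/40}).$$

Delete one vertex from each of these short cycles. The resulting graph $R$ has at least $n/2$ vertices, and any nine of them induce a forest. The product inequality gives

$$\vartheta(R)=\Omega(n^{39/40}),\qquad\vartheta(\overline R)=\Omega(n^{1/40}).$$

If $F$ is not equivalent to a forest, then $R$ avoids $F$ and $\vartheta(R)/\alpha(R)=\Omega(n^{1/40}/\log n)$. If $\overline F$ is not equivalent to a forest, then $\overline R$ avoids $F$. Since $\alpha(\overline R)\le2$, its ratio is $\Omega(n^{1/40})$.

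In every case the ratio exceeds $2n^{1/50}$ for large $n$. □

## 5. Concluding remarks

On a signed clique, inequalities beyond the trivial and partitionable clique inequalities are needed exactly when a pentagon occurs. They can improve the bound by more than an absolute constant factor only if all five forests occur. Replacing the linear relaxation by the signed theta body does not change which forbidden patterns give a bounded gap.

Three questions remain open. The first is the true size of the constants in Theorem 4.4, which Theorem 4.5 suggests may be far smaller. The second is the classification for several forbidden patterns. The third is the characterization of $\mathcal P(G)=\mathcal Q(G)$ for signed graphs that are not complete, which Theorem 4.1 does not cover.
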